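# The invariant extended Kalman filter as a nearly exact Bayesian filter under isotropic noise and small attitude uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the invariant extended Kalman filter (IEKF) with the exact Bayesian filter, for group-affine navigation systems on $SE_K(d)$, $d=2,3$, with isotropic Gaussian initial errors and noises. The filter claims that its innovations are white and Gaussian, and that its error is an independent concentrated Gaussian. For noise-free gyroscopes, we prove that the true joint law of all the innovations and of the current error is within total variation distance $\sqrt{(\ell+s)p_0}$ of this claim. Here $\ell$ is the state dimension, $p_0$ the initial attitude variance, and $s$ the largest ratio of predicted output variance to sensor variance. The horizon, the inputs and the translational uncertainty enter only through $s$, and neither observability nor controllability is assumed. The order $\sqrt{sp_0}$ is optimal, and the conventional EKF obeys no bound of this kind. Gyroscope noise adds an explicit term that grows with the horizon. That extension requires a deterministic Riccati equation, which is a restriction only for the right-invariant filter.

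## 1 Introduction

An extended Kalman filter (EKF) returns an estimate and a covariance matrix, and its users treat the pair as a probability distribution. They reject outliers with it and derive safety margins from it. For linear Gaussian systems this is exact. For non-linear systems, the classical justifications are small-noise asymptotics [13] and mean-square bounds [14]. These rest on detectability or on two-sided bounds for the covariance, and their constants depend on the model. They say little about high-grade inertial navigation, where process noise is almost absent, the eigenvalues of the covariance drift many orders of magnitude apart, and the heading may stay unobservable for long periods.

Barrau and Bonnabel [1] proved that the IEKF is a locally stable *deterministic* observer for group-affine systems. They noted that its treatment of noise would need a stochastic justification, and left that question aside. Statistical consistency has since become a main reason for using the filter. The supporting evidence is of several kinds:

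- Errors look Gaussian in exponential coordinates [11], and the filter performs well in Monte Carlo studies [8].
- The error is a Markov chain whose law does not depend on the trajectory [2].
- The linearized model has the correct unobservable directions [3, 6, 17], and an iterated update is compatible with noise-free measurements [9].
- A modified update is asymptotically optimal when the number of simultaneous measurements tends to infinity [10].
- Stochastic stability has been studied under assumptions like those of [14], see [16].

Other filters work directly with non-Gaussian families on the group [15]. To our knowledge, none of these works bounds the distance between the distribution reported by the ordinary IEKF and the true posterior uniformly in time. We give such a bound.

In Section 2 we introduce the class of systems, which has isotropic noises, and prove a second-moment inequality for products of random rigid motions.

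In Section 3 we recall the filter and state the main results. Their proof reads the error equation backward in time. Under the law claimed by the filter, past errors are then products of *independent* rigid motions, because of the log-linear property of [1]. The inequality of Section 2 bounds the relative entropy of that law with respect to the true one. No stability analysis is needed.

In Sections 4 and 5 we apply the results to the car and to the inertial navigation problem of [1].

The contributions, all for isotropic Gaussian noises on $SE_K(d)$, are the following.

- With noise-free gyroscopes, the law claimed by the IEKF is within $\sqrt{(\ell+s)p_0}$ of the truth at every horizon (Theorem 2). When this number is small, the filter is close to the exact posterior, its confidence regions are nearly calibrated, and its whole innovation sequence is nearly white (Corollary 1).
- The order $\sqrt{sp_0}$ cannot be improved (Proposition 2), and the EKF fails in the same setting however small $p_0$ is (Proposition 1).
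- With noisy gyroscopes the bound acquires a term that grows with the horizon and can be read from the Riccati equation (Theorem 3). For the right-invariant filter, this case requires the predicted position and velocity to be deterministic.

## 2 A class of noisy systems on groups

### 2.1 An introductory example

A car has heading $\theta\sim\mathcal N(0,p_0)$ and an independent standard Gaussian position $x_0\in\mathbb R^2\simeq\mathbb C$. Its odometry is perfect. It drives a distance $T$ straight ahead, reads a compass $Y=e^{i\theta}+V$ with $V$ standard Gaussian, and reverses over the same distance. It is then back at $x_0$, so the posterior law of its position is $\mathcal N(0,I_2)$.

**Proposition 1.** *For every $p_0>0$, almost surely as $T\to\infty$, the final position error of the EKF tends to infinity, and the total variation distance between its Gaussian belief and the posterior tends to $1$.*

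*Proof.* The EKF corrects the heading by $\delta=p_0\operatorname{Im}Y/(1+p_0)$ and the position by $iT\delta$. Its final position estimate is $T(1+i\delta-e^{i\delta})$. The associated covariance is $I_2+\frac{p_0}{1+p_0}T^2ww^T$, with $w=i(1-e^{i\delta})$. Almost surely $\delta\notin2\pi\mathbb Z$. Then the estimate diverges, and the belief gives vanishing mass to every fixed ball. ∎

The mechanism is known: the EKF does not respect deterministic relations among the state variables [4]. Theorem 2 will show that the expected distance between the IEKF's belief and the posterior is at most $2\sqrt{(3+p_0)p_0}$ here, for all $T$.

### 2.2 Group-affine systems with isotropic noise

Let $d\in\{2,3\}$ and $K\ge0$. The state belongs to the group $G=SE_K(d)$, of dimension $\ell$. We also use a larger group $\mathcal S$:

$$
G=\left\{\begin{pmatrix}R&X\\0&I_K\end{pmatrix}\right\},\qquad 
\mathcal S=\left\{\begin{pmatrix}R&X\\0&A\end{pmatrix}\right\},
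$$

where $R\in SO(d)$, $X\in\mathbb R^{d\times K}$ and $A\in GL(K)$. We write $\chi=(R,X)$. The columns of $X$ are vectors such as velocity and position. Further notation is collected in Appendix A.

We consider the dynamics

$$
\chi_0=\hat\chi_0W_0,\qquad \chi_n=M_n\,\chi_{n-1}\,(M_n')^{-1}\,W_n\quad(n\ge1). \tag{1}
$$

The initial estimate $\hat\chi_0$ is given. The matrices $M_n,M_n'\in\mathcal S$ are known and have the same lower right block. This is the form taken by the flows of the examples of [1] between two observations. The matrix $M_n$ carries gravity, and $M_n'$ carries the inputs.

The noises $W_n=(e^{(\omega_n)_\times},w_n)$ are independent and isotropic. This means that $\omega_n\sim\mathcal N(0,q_nI)$, and that the $d$ rows of $w_n$ are $\mathcal N(0,\Sigma_n)$, independent of each other and of $\omega_n$. We allow $q_n=0$ and singular $\Sigma_n$. The covariance of $(\omega_n,w_n)$ is denoted by $Q_n$.

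We say that the gyroscopes are *noise-free* if $q_n=0$ for all $n\ge1$. The initial attitude is still uncertain in that case.

### 2.3 A second-moment property of random rigid motions

Let $J(\Theta)=\int_0^1e^{t\Theta}dt$. For skew-symmetric matrices $\Theta_m$ and vectors or matrices $u_m$, set

$$
Z(\Theta,u)=\sum_{m}e^{\Theta_1}\cdots e^{\Theta_{m-1}}J(\Theta_m)\,u_m . \tag{2}
$$

This is the displacement produced by a succession of screw motions. When the $u_m$ are independent and centered and there are no rotations, its mean square is $\sum_m\mathbb E|u_m|^2$. The next result shows that each term is inflated only by *its own* rotation, however large the accumulated rotation is.

**Theorem 1.** *Let $(\Theta_m,u_m)$ be finitely many independent square-integrable pairs, each with the same law as its opposite. Suppose that $\Theta_m$ is skew-symmetric and $\mathbb E\|\Theta_m\|^2\le2$. Then $Z=Z(\Theta,u)$ satisfies*

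$$
\mathbb E|Z|^2+|\mathbb EZ|^2\le\sum_m\Big(1+\tfrac12\mathbb E\|\Theta_m\|^2\Big)\,\mathbb E|u_m|^2 . \tag{3}
$$

*Proof.* Write $Z=t+e^{\Theta}Z'$, where $(\Theta,u)$ is the first pair, $t=J(\Theta)u$, and $Z'$ is built from the other pairs. Let $c=\mathbb Et$, $U=\mathbb Ee^\Theta$ and $\mu=\mathbb EZ'$.

By symmetry of the law, $U=\frac12\mathbb E(e^\Theta+e^{-\Theta})$. Since $\cos x\ge1-x^2/2$, this matrix satisfies $0\preceq U\preceq I$. By symmetry again,

$$\mathbb E[e^{-\Theta}t]=\mathbb E[J(-\Theta)u]=-c.$$

Therefore $\mathbb E|Z|^2=\mathbb E|t|^2+\mathbb E|Z'|^2-2\langle c,\mu\rangle$ and $\mathbb EZ=c+U\mu$. It follows that

$$
\begin{aligned}
\mathbb E|Z|^2+|\mathbb EZ|^2&=\mathbb E|t|^2+\mathbb E|Z'|^2+|c|^2-2\langle c,(I-U)\mu\rangle+|U\mu|^2\\
&\le \mathbb E|t|^2+2|c|^2+\mathbb E|Z'|^2+|(I-U)\mu|^2+|U\mu|^2\\
&\le \mathbb E|t|^2+2|c|^2+\mathbb E|Z'|^2+|\mu|^2 .
\end{aligned}
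$$

Finally $|t|\le|u|$, and $|c|^2=|\mathbb E(J(\Theta)-I)u|^2\le\frac14\mathbb E\|\Theta\|^2\,\mathbb E|u|^2$. Induction on the number of pairs gives (3). ∎

## 3 Invariant extended Kalman filtering

### 3.1 Observations and filter equations

Let $D_n$, $n\ge0$, be known matrices with $d+K$ rows. Let $V_n$ be independent matrices, independent of the $W_n$, with standard Gaussian entries in their first $d$ rows and zeros below. Any isotropic sensor noise reduces to this case by rescaling $D_n$. A step without observation has $D_n=0$.

The estimate is propagated by $\hat\chi_n=M_n\hat\chi_{n-1}^+(M_n')^{-1}$. The two filters of [1] are as follows.

| | Left-invariant (LIEKF) | Right-invariant (RIEKF) |
|---|---|---|
| Observation | $Y_n=\chi_nD_n+V_n$ | $Y_n=\chi_n^{-1}D_n+V_n$ |
| Innovation | $\nu_n=\hat\chi_n^{-1}Y_n-D_n$ | $\nu_n=\hat\chi_nY_n-D_n$ |
| Update | $\hat\chi_n^+=\hat\chi_n\exp(L_n\nu_n)$ | $\hat\chi_n^+=\exp(-L_n\nu_n)\hat\chi_n$ |
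| Error | $\eta_n=\hat\chi_n^{-1}\chi_n$ | $\eta_n=\hat\chi_n\chi_n^{-1}$ |
| $F_n$ | $\mathrm{Ad}_{M_n'}$ | $\mathrm{Ad}_{M_n}$ |
| $\hat Q_n$ | $Q_n$ | $\mathrm{Ad}_{\hat\chi_n}Q_n\mathrm{Ad}_{\hat\chi_n}^T$ |

In both cases the updated error is $\eta_n^+=\exp(-L_n\nu_n)\eta_n$.

### 3.2 Gain tuning

Define $H_n\xi=\xi^\wedge D_n$. Starting from $P_0=\hat Q_0$, the gains are given by

$$
\begin{gathered}
P_n=F_nP_{n-1}^+F_n^T+\hat Q_n,\qquad S_n=H_nP_nH_n^T+I,\\
L_n=P_nH_n^TS_n^{-1},\qquad P_n^+=(I-L_nH_n)P_n .
\end{gathered}\tag{4}
$$

**Standing assumptions.** The data $M_n,D_n,q_n,\Sigma_n$ are deterministic.

- For the LIEKF, $M_n'$ is deterministic too.
- For the RIEKF, $M_n'$ may be any function of past observations. We require $\hat X_n$ to be deterministic at those steps $n\ge1$ for which $q_n>0$.

The last condition is void for noise-free gyroscopes. It also holds when a guidance law steers the predicted position and velocity onto planned waypoints. By isotropy, these assumptions make (4) deterministic.

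Fix a horizon $N$. Let $p_n$ be the trace of the attitude block of $P_n$, and let

$$
s=\max_{n\le N}s_n,\qquad s_n=\operatorname{tr}(H_nP_nH_n^T).
$$

Thus $p_0=\mathbb E|\omega_0|^2$, and $s_n$ is the predicted output variance in units of the sensor variance.

### 3.3 Statistical properties

**Definition 1.** The *true law* $\mathbb P_N$ is the joint law of $(\nu_0,\dots,\nu_N,\eta_N^+)$. Under the *claimed law* $\hat{\mathbb P}_N$, these variables are independent, $\nu_n\sim\mathcal N(0,S_n)$, and $\eta_N^+=\exp(\xi)$ with $\xi\sim\mathcal N(0,P_N^+)$. The *belief* is the resulting law of $\chi_N$ given the observations. It is the law of $\hat\chi_N^+\exp(\xi)$ for the LIEKF, and of $\exp(-\xi)\hat\chi_N^+$ for the RIEKF.

For a linear Kalman filter the true and claimed laws coincide. We write $\mathrm{TV}(\mathbb P,\mathbb P')=\sup_A|\mathbb P(A)-\mathbb P'(A)|$, and $\mathrm{KL}$ for relative entropy. The following theorem is the main result.

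**Theorem 2.** *Consider the isotropic system (1) with noise-free gyroscopes, and either filter tuned by (4) under the standing assumptions. For every $N$,*

$$
\mathrm{TV}(\mathbb P_N,\hat{\mathbb P}_N)\le\sqrt{(\ell+s)\,p_0}. \tag{5}
$$

*If $p_0<1$, then moreover $\mathrm{KL}(\hat{\mathbb P}_N\|\mathbb P_N)\le2(\ell+s)p_0$.*

The matrix $P_n$ may become singular in some directions and unbounded in others. The trajectory may be unbounded too.

For noisy gyroscopes we need one more quantity. Let $(\theta,\rho)\sim\mathcal N(0,P_n)$. Let $\delta X$ be the linearized error on $X$, that is, $\rho$ for the LIEKF and $\rho+\theta_\times\hat X_n$ for the RIEKF. Set $\kappa_n=\mathbb E|\delta X\,\Sigma_n^{-1/2}|^2$.

**Theorem 3.** *Consider the isotropic system (1), and either filter tuned by (4) under the standing assumptions. Suppose that $p_n<1$ for $n\le N$, and that $\Sigma_n\succ0$ whenever $n\ge1$ and $q_n>0$. Then, with an absolute constant $C$,*

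$$
2\,\mathrm{TV}(\mathbb P_N,\hat{\mathbb P}_N)^2\le\mathrm{KL}(\hat{\mathbb P}_N\|\mathbb P_N)\le2(\ell+s)p_0+C\,\mathcal G_N, \tag{6}
$$

*where*

$$
\mathcal G_N=\sum_{1\le n\le N,\ q_n>0}\Big[(\ell+s)\,q_n\log^2(2N)+q_n\kappa_n+\sqrt{\ell\,q_n\kappa_n\,p_n}\,\Big].
$$

*Proof of Theorems 2 and 3.* The first inequality in (6) is Pinsker's. The second is proved in Appendix B. For noise-free gyroscopes, $\mathcal G_N=0$, and $p_n\le p_0$ because $F_n$ only rotates the attitude error. This gives Theorem 2 when $p_0<1$. When $p_0\ge1$, (5) is trivial. ∎

**Corollary 1.** *Let $\varepsilon$ be the bound on $\mathrm{TV}(\mathbb P_N,\hat{\mathbb P}_N)$ given by Theorem 2 or 3, under the hypotheses of that theorem.*

1. *The expected total variation distance between the belief and the exact posterior of $\chi_N$ is at most $2\varepsilon$.*
2. *A region to which the belief gives probability $1-\alpha$ contains $\chi_N$ with a probability within $\varepsilon$ of $1-\alpha$.*
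3. *For any loss with values in $[0,1]$, a decision rule that is optimal for the belief has a risk within $2\varepsilon$ of the Bayes risk.*
4. *Suppose the gyroscopes are noise-free and $p_0<1$. Suppose $s=\sup_{n\ge0}s_n$ is finite, and use this value in (5). Then the entire sequence $(S_n^{-1/2}\nu_n)_{n\ge0}$ is within $\varepsilon$ of Gaussian white noise in total variation. Moreover, with probability at least $e^{-2\varepsilon^2}$, the total variation distance between white noise and the conditional law of its future given its past tends to $0$.*

*Proof.* Observations and innovations determine each other, and together with $\eta_N^+$ they determine $\chi_N$.

Replacing the innovation marginal of $\hat{\mathbb P}_N$ by the true one changes that law by at most $\varepsilon$. This gives item 1. Items 2 and 3 hold because the expectations of a $[0,1]$-valued function under the two laws differ by at most $\varepsilon$.

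For item 4, both bounds of Theorem 2 pass to the infinite innovation sequence. Hence its claimed law $\hat{\mathbb P}$ is absolutely continuous with respect to its true law $\mathbb P$. The Blackwell–Dubins theorem [5] says that in this situation the two conditional laws of the future merge in total variation, on an event $A$ with $\hat{\mathbb P}(A)=1$. Finally, $\log(1/\mathbb P(A))\le\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le2\varepsilon^2$. ∎

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $p_0\in(0,1]$ and $s>0$, some system covered by Theorem 2 with these parameters has $\mathrm{TV}(\mathbb P_0,\hat{\mathbb P}_0)\ge c\min(1,\sqrt{sp_0})$.*

*Proof.* Take the LIEKF on $SO(2)$, with $D_0=(b,0)^T$ and $b^2p_0=s$. The first component of $\nu_0$ is a standard Gaussian minus $b(1-\cos\omega_0)$. With probability greater than $1/4$ we have $\sqrt{p_0}\le|\omega_0|\le2\sqrt{p_0}$, and the subtracted term is then at least $\sqrt{sp_0}/3$. So this component is negative with probability at least $\frac12+c\min(1,\sqrt{sp_0})$. The claimed probability is $\frac12$. ∎

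## 4 Car example

### 4.1 Model

The car of [1] has state in $SE(2)$, so $\ell=3$. Here $M_n=I$, and $(M_n')^{-1}$ is the odometric increment. A position fix with covariance $\sigma^2I_2$ is available at each step, which corresponds to $D_n=(0,0,1/\sigma)^T$ and to the LIEKF. Isotropy means that the longitudinal and lateral odometry noises have the same variance $\Sigma_n$.

### 4.2 Statistical properties of the IEKF

**Proposition 3.** *Suppose that the heading increments are noise-free and that $\Sigma_n\le\sigma^2$ for all $n\ge0$. Suppose also that the odometric displacement between two fixes is at most $\sigma/\sqrt{p_0}$. Then $\mathrm{TV}(\mathbb P_N,\hat{\mathbb P}_N)\le\sqrt{11p_0}$ for all $N$, along any such path.*

*Proof.* After an update, the position block of $P_n^+$ has trace at most $2\sigma^2$. Propagation adds to the linearized position error a heading term of mean square at most $\sigma^2$, and an independent noise of mean square at most $2\sigma^2$. Hence $s_n\le(\sqrt2+1)^2+2<8$ for $n\ge1$, while $s_0\le2$. Apply Theorem 2. ∎

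For an initial heading deviation of one degree, the bound is below $0.06$ at all times. The car may stop for as long as it likes, although its heading is then unobservable.

## 5 Inertial navigation example

### 5.1 Model

The equations $\dot R=R\omega_\times$, $\dot v=g+Ru$, $\dot x=v$ read $\dot\chi=A\chi+\chi B_t$ on $SE_2(3)$, where $\ell=9$ and

$$
A=\begin{pmatrix}0_{3,3}&g&0\\0&0&-1\\0&0&0\end{pmatrix},\qquad 
B_t=\begin{pmatrix}(\omega_t)_\times&u_t&0\\0&0&1\\0&0&0\end{pmatrix}.
$$

Their flow over a period $\Delta$ has the form (1), with $M_n=e^{\Delta A}$. Take noise-free gyroscopes and isotropic white accelerometer noise of intensity $\sigma_a^2\ge0$. Then (1) is the exact sampled model, with

$$
\Sigma_n=\sigma_a^2\begin{pmatrix}\Delta&\Delta^2/2\\ \Delta^2/2&\Delta^3/3\end{pmatrix}\qquad(n\ge1).
$$

At each step the vehicle observes the same $k\ge1$ known landmarks in its own frame, each with covariance $\sigma^2I_3$. The filter is the RIEKF.

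### 5.2 Statistical properties of the IEKF

**Proposition 4.** *For this model with isotropic initial errors, any landmark positions, and any inputs depending on past observations,*

$$
\sup_N\mathrm{TV}(\mathbb P_N,\hat{\mathbb P}_N)\le\sqrt{(9+\bar s)p_0},
$$

*where*

$$
\bar s=\max\Big\{s_0,\ s_1,\ 15k+\frac{k}{\sigma^2}\Big(2\sigma_a^2\Delta^3+\tfrac23|g|^2\Delta^4p_0\Big)\Big\}.
$$

*Proof.* In the linear model associated with (4), $\sigma^2s_n$ is the least mean-square error in predicting the noise-free outputs. For each landmark, the second difference of that output is $\Delta^2g\times\theta$ plus an independent accelerometer term of mean square $2\sigma_a^2\Delta^3$. For $n\ge2$, the predictor $2y_{n-1}-y_{n-2}$ therefore has mean-square error

$$15\sigma^2+2\sigma_a^2\Delta^3+\tfrac23|g|^2\Delta^4p_0$$

per landmark. Apply Theorem 2. ∎

The stability result of [1] for this example asks for three non-collinear landmarks and a bounded trajectory, and relies on process noise in the tuning. None of these is needed here.

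## 6 Conclusion

For isotropic noises on $SE_K(d)$ and noise-free gyroscopes, the statistical error of the IEKF does not accumulate as long as $s$ stays bounded. Each update costs relative entropy in proportion to the attitude variance it removes, and only $p_0$ is available to be removed. Gyroscope noise adds new attitude variance, and the bound then grows with the horizon. We do not claim that the term $\mathcal G_N$ is optimal. Anisotropic noises are not covered, nor is the RIEKF with noisy gyroscopes along a random estimated trajectory.

## Appendix A. Useful formulas

The norms $|\cdot|$ and $\|\cdot\|$ are the Frobenius and operator norms. For $\theta\in\mathbb R^{d(d-1)/2}$, the associated skew-symmetric matrix is $\theta_\times$, and $\|\theta_\times\|=|\theta|$. For $\xi=(\theta,\rho)\in\mathbb R^\ell$ and $M\in\mathcal S$,

$$
\xi^\wedge=\begin{pmatrix}\theta_\times&\rho\\0&0\end{pmatrix},\qquad 
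\exp(\xi)=\big(e^{\theta_\times},J(\theta_\times)\rho\big),\qquad 
(\mathrm{Ad}_M\xi)^\wedge=M\xi^\wedge M^{-1}.
$$

For skew-symmetric $\Theta$, diagonalization gives $e^\Theta-I=J(\Theta)\Theta$, $e^{-\Theta}J(\Theta)=J(-\Theta)$, and

$$
\|J(\Theta)\|\le1,\qquad\|J(\Theta)-I\|\le\tfrac12\|\Theta\|,\qquad\|J(\Theta)-I-\tfrac12\Theta\|\le\tfrac16\|\Theta\|^2. \tag{7}
$$

A matrix whose last $K$ rows vanish is identified with its first $d$ rows. Elements of $\mathcal S$ act on such matrices as rotations. Products are ordered from left to right by increasing index. Telescoping gives

$$
\Big(\prod_m\exp(\xi_m)-I\Big)D=Z(\Theta,u),\qquad\Theta_m=(\theta_m)_\times,\quad u_m=\xi_m^\wedge D. \tag{8}
$$

The Haar measure $dR\,dX$ of $G$ is invariant under left and right translations and under inversion. We normalize it so that $\exp$ has Jacobian $1$ at the origin. Then

$$
\operatorname{Jac}(\xi)=\left|\frac{\sin(|\theta|/2)}{|\theta|/2}\right|^{\ell'},
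$$

where $\ell'=2K$ if $d=2$ and $\ell'=2K+2$ if $d=3$. In both cases $\ell'\le\ell-1$. Up to null sets, $\exp$ maps each *shell* $\{j\pi<|\theta|<(j+1)\pi\}$, $j\ge0$, bijectively onto $G$.

Let $\angle R\in[0,\pi]$ be the angle of a rotation. The map $\theta\mapsto e^{\theta_\times}$ is $1$-Lipschitz for the distance $\angle(R^TR')$, so

$$
\angle(e^{\alpha_\times}e^{\beta_\times})\le|\alpha+\beta|. \tag{9}
$$

## Appendix B. Proof of Theorem 3

### B.1 Proof rationale

We extend the claimed law to a law on the whole error path, and bound its relative entropy with respect to the true path law. This is the variational approach to filtering, see [12]. The extension is a group-valued version of the backward sampling of [7]: each independent increment of the linear smoother is exponentiated, and the results are multiplied. The relative entropy then reduces to mean squares of displacements, to which Theorem 1 applies. Below, $C$ denotes absolute constants.

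### B.2 Reduction of the error equation

Let $T_n=M_n'\cdots M_1'$ for the LIEKF and $T_n=M_n\cdots M_1$ for the RIEKF, with $T_0=I$. Replace $\eta_n$ by $T_n^{-1}\eta_nT_n$ and $D_n$ by $T_n^{-1}D_n$, and rotate $\nu_n$ accordingly. Conjugation commutes with $\exp$, which is the log-linear property of [1]. The Kalman equations are covariant under this change, and $p_n,s_n$ are unchanged.

With $\eta_{-1}^+=I$, the error equations become

$$
\begin{gathered}
\eta_n=\eta_{n-1}^+\tilde W_n\ \ \text{(LIEKF)},\qquad\eta_n=\tilde W_n^{-1}\eta_{n-1}^+\ \ \text{(RIEKF)},\\
\nu_n=(\eta_n-I)D_n+\tilde V_n,\qquad\eta_n^+=\exp(-L_n\nu_n)\eta_n .
\end{gathered}\tag{10}
$$

Here $\tilde V_n$ is $V_n$ multiplied by a rotation that depends only on the past, so it is again standard white noise. Also $\tilde W_n=\Gamma_nW_n\Gamma_n^{-1}$, with $\Gamma_n=T_n^{-1}$ for the LIEKF and $\Gamma_n=T_n^{-1}\hat\chi_n$ for the RIEKF.

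The law of $W_n$ is invariant under conjugation by rotations. If $q_n=0$, it is also invariant under conjugation by translations. By the standing assumptions, we may therefore take $\Gamma_n\in\mathcal S$ deterministic without changing the law of (10).

We may also assume that $q_n>0$ and $\Sigma_n\succ0$ for all $n\ge0$. Indeed, in (10) and its Riccati equation, replace each singular $\Sigma_n$ by $\Sigma_n+\epsilon I$ and each zero $q_n$ by $\epsilon'$. Let $\epsilon'\to0$ and then $\epsilon\to0$. Both laws converge weakly, the right side of (6) converges to its stated value, and relative entropy is weakly lower semicontinuous.

Define

$$E_n=\Gamma_n\begin{pmatrix}0\\ \Sigma_n^{-1/2}\end{pmatrix},\qquad \zeta_n=\mathrm{Ad}_{\Gamma_n}(\omega_n,w_n).$$

We keep the name $\omega_n$ for the attitude part of $\zeta_n$, which is still $\mathcal N(0,q_nI)$. Both $\zeta_n^\wedge E_n$ and $(\tilde W_n-I)E_n$ are standard Gaussian and independent of $\omega_n$. Moreover $\kappa_n=\mathbb E|\xi^\wedge E_n|^2$ for $\xi\sim\mathcal N(0,P_n)$.

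The density of $\zeta_n$ at $\zeta=(\omega,\rho)$ is thus

$$c_n\exp\Big(-\frac{|\omega|^2}{2q_n}-\frac{|\zeta^\wedge E_n|^2}{2}\Big)$$

for a constant $c_n$. The exponential of $SO(d)$ has Jacobian at most $1$. Hence the Haar density of $\tilde W_n$ satisfies, with the same constant,

$$
f_n(W)\ge c_n\exp\Big(-\frac{(\angle W)^2}{2q_n}-\frac{|(W-I)E_n|^2}{2}\Big), \tag{11}
$$

where $\angle W$ is the angle of the rotation part of $W$.

### B.3 The associated linear model

The reduced Riccati equation is that of the linear Gaussian model

$$
x_n=\zeta_0+\dots+\zeta_n,\qquad y_n=x_n^\wedge D_n+V_n,\qquad 0\le n\le N,
$$

with $x_{-1}=0$. The attitude part of $x_n$ is $\theta_n=\omega_0+\dots+\omega_n$.

Reveal the variables in the order

$$y_0,\dots,y_N,\ x_N,\dots,x_0,$$

at *stages* $m=0,\dots,2N+1$. For a linear function $U$ of the noises, let $U^{(m)}$ be the increment of its conditional expectation at stage $m$. Then $U=\sum_mU^{(m)}$. Increments of different stages are independent centered Gaussians.

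The increments of stage $n\le N$ are linear functions of the innovation $\nu_n=y_n^{(n)}\sim\mathcal N(0,S_n)$. Those of stage $2N+1-n$ are linear functions of $\epsilon_n=x_n^{(2N+1-n)}\in\mathbb R^\ell$. Kalman filtering theory gives

$$
x_n^{(n)}=L_n\nu_n,\qquad V_n^{(n)}=S_n^{-1}\nu_n,\qquad
\sum_{m\ge n}\operatorname{Cov}x_n^{(m)}=P_n,\qquad\sum_{m>n}\operatorname{Cov}x_n^{(m)}=P_n^+ . \tag{12}
$$

In particular $\epsilon_N\sim\mathcal N(0,P_N^+)$. Also $\zeta_n^{(m)}$ and $V_n^{(m)}$ vanish for $m<n$.

The vector $\mathbf w=(\omega_n/\sqrt{q_n},\ \zeta_n^\wedge E_n,\ V_n)_{n\le N}$ is standard Gaussian and generates all the variables. Therefore $\mathbb E|\mathbf w^{(m)}|^2$ is the number of scalars revealed at stage $m$. This gives

$$
\begin{aligned}
\mathbb E|\mathbf w^{(m)}|^2-\mathbb E|V_m^{(m)}|^2&=\operatorname{tr}(I-S_m^{-1})\le\ell &&(m\le N),\\
\mathbb E|\mathbf w^{(m)}|^2&=\ell&&(m>N).
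\end{aligned}\tag{13}
$$

### B.4 Preliminary lemmas

Set $\tau_m=\max_{n\le\min(m,N)}\mathbb E|\theta_n^{(m)}|^2$. By (12), $\tau_m\le\max_np_n<1$.

**Lemma 1** [total attitude variance]. *We have*

$$\sum_m\tau_m\le\tfrac32p_0+C\sum_{n=1}^Nq_n\log^2(2N).$$

*Proof.* We use the dyadic argument of Rademacher and Menshov. The case $N=0$ is immediate, so let $N\ge1$ and $\Lambda=1+\lfloor\log_2N\rfloor$. The dyadic intervals $I\subset\{1,\dots,N\}$ form $\Lambda$ levels. Each set $\{1,\dots,n\}$ is a disjoint union of at most $\Lambda$ of them. With $\omega_I=\sum_{j\in I}\omega_j$, this yields

$$
\tau_m\le\tfrac32\,\mathbb E|\omega_0^{(m)}|^2+3\Lambda\sum_I\mathbb E|\omega_I^{(m)}|^2 .
$$

Sum over $m$, and use $\sum_I\mathbb E|\omega_I|^2\le3\Lambda\sum_{n=1}^Nq_n$. ∎

**Lemma 2** [cost of the exponential chart]. *Let $\xi=(\theta,\rho)$ be a nondegenerate centered Gaussian with $p=\mathbb E|\theta|^2\le1$. Let $\mathcal H$ be the entropy of its shell index $\lfloor|\theta|/\pi\rfloor$. Then*

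$$\mathcal H-\mathbb E\log\operatorname{Jac}(\xi)\le\ell p.$$

*Proof.* The variable $r=|\theta|$ is a mixture of chi variables with at most three degrees of freedom and scale at most $1$. Its density $f$ therefore decreases on $[\pi/2,\infty)$. We have

$$
-\log\Big|\frac{\sin(r/2)}{r/2}\Big|\le\frac{r^2}{20}-\mathbf 1_{r>\pi}\log|\sin(r/2)| .
$$

The function $-\log|\sin(r/2)|$ has integral $\pi\log2$ on each interval $[j\pi,(j+1)\pi]$. Hence the last term contributes at most

$$
\pi\log2\sum_{j\ge1}f(j\pi)\le2\log2\;\Pr(r>\pi/2)\le\frac{8\log2}{\pi^2}\,p .
$$

It follows that $-\mathbb E\log\operatorname{Jac}(\xi)\le\ell'p$.

The shell index has mean $\mu\le\mathbb Er^4/\pi^4\le3p^2/\pi^4$. The geometric law maximizes entropy for a given mean, so

$$\mathcal H\le\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu\le p.$$

Since $\ell'+1\le\ell$, the result follows. ∎

The next lemma serves only for the terms due to gyroscope noise.

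**Lemma 3** [expansion of a product]. *Let $(A_m,B_m,C_m)$ be finitely many independent centered Gaussian triples of square matrices of size at most $4$. Suppose that*

$$\sum_m\mathbb E\|A_m\|^2\le a^2,\qquad\sum_m\mathbb E\|B_m\|^2\le b^2,\qquad\sum_m\mathbb E\|C_m\|^2\le c^2,$$

*with $a,b,c>0$. Let $\Pi_{ijk}$ be the part of $\prod_me^{A_m+B_m+C_m}$ that is homogeneous of degrees $i,j,k$ in the three families. Then*

$$
\|\Pi_{ijk}\|_{L^4}\le C\,(a/2)^i(b/2)^j(c/2)^k .
$$

*Proof.* Take complex numbers with $|\lambda_1|=2/a$, $|\lambda_2|=2/b$ and $|\lambda_3|=2/c$. Let $U_m=\lambda_1A_m+\lambda_2B_m+\lambda_3C_m$, so that $\sum_m\mathbb E\|U_m\|^2\le36$. For a unit vector $x$, Taylor's formula gives

$$
|e^{U_m}x|^4\le1+4\operatorname{Re}\langle U_mx,x\rangle+8\|U_m\|^2e^{4\|U_m\|}.
$$

Since $U_m$ is a centered Gaussian of bounded dimension and variance, $\mathbb E|e^{U_m}x|^4\le1+C\,\mathbb E\|U_m\|^2$. By independence, $\|\prod_me^{U_m}\|_{L^4}\le C$. Cauchy's formula in $(\lambda_1,\lambda_2,\lambda_3)$ and Minkowski's inequality give the claim. ∎

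### B.5 The backward error path

On the probability space of the linear model, define

$$
\eta_n^+=\prod_{m>n}\exp\big(x_n^{(m)}\big),\qquad
\eta_n=\exp(L_n\nu_n)\,\eta_n^+=\prod_{m\ge n}\exp\big(x_n^{(m)}\big). \tag{14}
$$

This defines a map $\Psi:(\nu,\epsilon)\mapsto(\nu,\eta_0^+,\dots,\eta_N^+)$. Since $\eta_N^+=\exp(\epsilon_N)$, the pair $(\nu,\eta_N^+)$ has exactly the claimed law $\hat{\mathbb P}_N$.

The linear changes of variables from $(\nu,\epsilon)$ to $(y,x)$, and from $(y,x)$ to $(V,\zeta)$, are triangular with unit diagonal. Hence the density of $(\nu,\epsilon)$ is

$$\gamma=c_*\,e^{-|\mathbf w|^2/2},$$

where $c_*$ is the product of the $c_n$ and of the normalizing constants of the $V_n$.

Now consider the true process (10). The substitution $\eta_n\mapsto\eta_n^+$ preserves Haar measure. By (11), the true density $\varphi$ of $(\nu,\eta_0^+,\dots,\eta_N^+)$ satisfies $\varphi\ge c_*e^{-\mathcal E/2}$, where

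$$
\mathcal E=\sum_{n=0}^N\Big[\frac{(\angle\tilde W_n)^2}{q_n}+|(\tilde W_n-I)E_n|^2+|\nu_n-(\eta_n-I)D_n|^2\Big]. \tag{15}
$$

In this formula $\tilde W_n$ stands for $(\eta_{n-1}^+)^{-1}\eta_n$ for the LIEKF, and for $\eta_{n-1}^+\eta_n^{-1}$ for the RIEKF.

In (14), $\eta_n^+$ equals $\exp(\epsilon_n)$ multiplied on the left by a function of $\nu,\epsilon_N,\dots,\epsilon_{n+1}$. Once a shell is chosen for each $\epsilon_n$, the map $\Psi$ is therefore a bijection up to null sets, with Jacobian $\prod_n\operatorname{Jac}(\epsilon_n)$.

Let $\pi_n(\epsilon_n)$ be the $\gamma$-probability of the shell containing $\epsilon_n$. Then

$$
\tilde\varphi=(\varphi\circ\Psi)\prod_n\operatorname{Jac}(\epsilon_n)\,\pi_n(\epsilon_n)
$$

is a probability density whose image under $\Psi$ is $\varphi$. Relative entropy does not increase under a measurable map. With Lemma 2, we obtain

$$
\mathrm{KL}(\hat{\mathbb P}_N\|\mathbb P_N)\le\mathbb E\log\frac{\gamma}{\tilde\varphi}\le\frac12\,\mathbb E\big[\mathcal E-|\mathbf w|^2\big]+\ell\sum_{m>N}\tau_m . \tag{16}
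$$

From now on, all expectations refer to the linear model, and the errors are those of (14).

### B.6 End of the proof

We compare each term of (15) with its counterpart in $|\mathbf w|^2$.

**Observation terms.** Fix $n$. Let $\Theta=(\theta_n^{(n)})_\times$, $h=H_nL_n\nu_n$ and $v=V_n^{(n)}=\nu_n-h$. Then

$$
\nu_n-(\eta_n-I)D_n=e^\Theta(r-z),
$$

where

$$
r=e^{-\Theta}\big(v-(J(\Theta)-I)h\big),\qquad z=(\eta_n^+-I)D_n .
$$

The variable $r$ depends only on stage $n$, and $z$ only on later stages. They are independent, so

$$
\mathbb E|r-z|^2\le\big(\mathbb E|r|^2+|\mathbb Er|^2\big)+\big(\mathbb E|z|^2+|\mathbb Ez|^2\big).
$$

For $m>n$ we have $y_n^{(m)}=0$, that is, $(x_n^{(m)})^\wedge D_n=-V_n^{(m)}$. By (8) and Theorem 1,

$$
\mathbb E|z|^2+|\mathbb Ez|^2\le\sum_{m>n}\big(1+\tfrac12\tau_m\big)\,\mathbb E|V_n^{(m)}|^2 .
$$

To treat $r$, let $v'$ be the projection of $v$ on the range of $H_n$. The remainder $v-v'$ is centered and independent of $(\Theta,h,v')$. We have $\mathbb E|v'|^2\le\ell$, $\mathbb E|h|^2\le s$ and $\mathbb E\|\Theta\|^2\le\tau_n$.

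The cubic moment $\mathbb E\langle v',\Theta h\rangle$ vanishes. Use (7), Hölder's inequality, and the bound $\mathbb E|U|^4\le3(\mathbb E|U|^2)^2$ for centered Gaussian vectors. This gives

$$
\begin{aligned}
\mathbb E|r|^2-\mathbb E|v|^2&\le\tfrac13\mathbb E\big[\|\Theta\|^2|v'||h|\big]+\tfrac14\mathbb E\big[\|\Theta\|^2|h|^2\big]\le\tau_n\big(\sqrt{\ell s}+\tfrac34s\big),\\
|\mathbb Er|&\le\mathbb E\big[\|\Theta\|\,(|v'|+\tfrac12|h|)\big]\le\sqrt{\tau_n}\,\big(\sqrt\ell+\tfrac12\sqrt s\big).
\end{aligned}
$$

The total excess due to $r$ is at most $\tau_n(\sqrt\ell+\sqrt s)^2\le2(\ell+s)\tau_n$. Hence

$$
\mathbb E|\nu_n-(\eta_n-I)D_n|^2\le\mathbb E|V_n|^2+2(\ell+s)\tau_n+\frac12\sum_{m>n}\tau_m\mathbb E|V_n^{(m)}|^2. \tag{17}
$$

**Attitude terms.** For $n=0$, the rotation part of $\eta_0$ is the product of the $e^{(\omega_0^{(m)})_\times}$. Apply (9) one factor at a time, writing the partial product as the exponential of its shortest logarithm. The increments are independent and centered, so

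$$
\mathbb E(\angle\tilde W_0)^2\le\sum_m\mathbb E|\omega_0^{(m)}|^2=\mathbb E|\omega_0|^2. \tag{18}
$$

Now let $n\ge1$. For $m\ge n$ put $\alpha_m=\theta_{n-1}^{(m)}$ and $\beta_m=\theta_n^{(m)}=\alpha_m+\omega_n^{(m)}$. By (12),

$$
\sum_{m\ge n}\mathbb E|\alpha_m|^2\le p_n<1,\qquad\sum_{m\ge n}\mathbb E|\omega_n^{(m)}|^2\le\min(3q_n,p_n). \tag{19}
$$

View these vectors as pure quaternions, along a fixed axis if $d=2$. The unit quaternions $\mathbf a=\prod_me^{\alpha_m/2}$ and $\mathbf b=\prod_me^{\beta_m/2}$ represent the rotation parts of $\eta_{n-1}^+$ and $\eta_n$. Therefore

$$
(\angle\tilde W_n)^2\le4|\mathbf b-\mathbf a|^2+C|\mathbf b-\mathbf a|^4 .
$$

The operator $\Theta_m:x\mapsto\frac12(\beta_mx-x\alpha_m)$ is skew-symmetric on $\mathbb R^4$. It satisfies $\mathbb E\|\Theta_m\|^2\le\tau_m$ and $\Theta_m1=\frac12\omega_n^{(m)}$. Since $\mathbf b\mathbf a^{-1}=(\prod_me^{\Theta_m})1$, we have

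$$2(\mathbf b\mathbf a^{-1}-1)=Z(\Theta,u),\qquad u_m=\omega_n^{(m)}.$$

Theorem 1 thus bounds $4\,\mathbb E|\mathbf b-\mathbf a|^2$.

For the fourth moment, apply Lemma 3 to left multiplication by $\alpha_m/2$ and by $\omega_n^{(m)}/2$. The difference $\mathbf b-\mathbf a$ consists of the terms with $j\ge1$. By (19), $\mathbb E|\mathbf b-\mathbf a|^4\le Cq_n^2$. Altogether,

$$
\frac{\mathbb E(\angle\tilde W_n)^2}{q_n}\le\frac{\mathbb E|\omega_n|^2}{q_n}+\frac12\sum_{m\ge n}\tau_m\frac{\mathbb E|\omega_n^{(m)}|^2}{q_n}+Cq_n. \tag{20}
$$

**Translation terms.** Consider the LIEKF first. Then $|(\tilde W_n-I)E_n|=|(\eta_n-\eta_{n-1}^+)E_n|$. For $m\ge n$, keep $\alpha_m,\beta_m$ as above and put

$$a_m=(x_{n-1}^{(m)})^\wedge E_n,\qquad u_m=(\zeta_n^{(m)})^\wedge E_n.$$

These satisfy $\sum_m\mathbb E|a_m|^2\le\kappa_n$ and $\sum_m\mathbb E|u_m|^2=dK\le\ell$. By (8),

$$
(\eta_n-\eta_{n-1}^+)E_n=z+e,\qquad z=Z(\beta_\times,u),\qquad e=Z(\beta_\times,a)-Z(\alpha_\times,a).
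$$

Theorem 1 bounds $\mathbb E|z|^2$. If $n=0$, then $e=0$.

For $n\ge1$, apply Lemma 3 column by column, to matrices of size $d+1$. The three families are the rotation generators $(\alpha_m)_\times$ and $(\omega_n^{(m)})_\times$, and the translations given by one column of $a_m$ or of $u_m$. Only terms with $k=1$ occur in $z$ and $e$. Moreover $e$ consists of the terms with $j\ge1$.

Let $z_1=\sum_mu_m$, and let $e_2$ be the term of $e$ with $(i,j)=(0,1)$. Summing the geometric series with (19) gives

$$
\|e\|_{L^2}\le C\sqrt{q_n\kappa_n},\qquad
\|e-e_2\|_{L^2}\le C\sqrt{q_n\kappa_np_n},\qquad
\|z-z_1\|_{L^2}\le C\sqrt{\ell p_n}.
$$

The product $\langle z_1,e_2\rangle$ is a homogeneous cubic in centered Gaussians, so its mean is zero. Also $\|z_1\|_{L^2}\le\sqrt\ell$. Writing

$$\langle z,e\rangle=\langle z_1,e_2\rangle+\langle z_1,e-e_2\rangle+\langle z-z_1,e\rangle,$$

we get $|\mathbb E\langle z,e\rangle|\le C\sqrt{\ell q_n\kappa_np_n}$. Therefore

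$$
\begin{aligned}
\mathbb E|(\tilde W_n-I)E_n|^2\le{}&\mathbb E|\zeta_n^\wedge E_n|^2+\frac12\sum_{m\ge n}\tau_m\mathbb E|(\zeta_n^{(m)})^\wedge E_n|^2\\
&+C\,\mathbf 1_{n\ge1}\big(q_n\kappa_n+\sqrt{\ell q_n\kappa_np_n}\big).
\end{aligned}\tag{21}
$$

For the RIEKF, $|(\tilde W_n-I)E_n|=|(\eta_n^{-1}-(\eta_{n-1}^+)^{-1})E_n|$. The inverses are the products (14) in reverse order, with opposite increments. The hypotheses of Theorem 1 and Lemma 3 are unaffected by these changes, so (21) holds again.

**Summation.** Add (17), (18), (20) and (21) over $n$. By (13), the terms that multiply $\frac12\tau_m$ sum to at most $\ell$ for each $m$. Hence

$$
\begin{aligned}
\mathbb E\big[\mathcal E-|\mathbf w|^2\big]\le{}&\frac\ell2\sum_m\tau_m+2(\ell+s)\sum_{m\le N}\tau_m\\
&+C\sum_{n=1}^N\big(q_n+q_n\kappa_n+\sqrt{\ell q_n\kappa_np_n}\big).
\end{aligned}
$$

Inserting this in (16) and using Lemma 1, we obtain

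$$
\mathrm{KL}(\hat{\mathbb P}_N\|\mathbb P_N)\le\frac54(\ell+s)\sum_m\tau_m+C\mathcal G_N\le\frac{15}8(\ell+s)p_0+C\mathcal G_N .
$$

This proves (6). ∎
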